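# EMPIRICAL BAYES TESTS FOR m-DEPENDENT DATA: THE BEST EXPONENT AND THE VALUE OF STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-action problem in a discrete exponential family, Liang (1995) obtained a regret bound $O(\exp(-cn))$ from stationary $m$-dependent data. We ask how large $c$ can be. The prior ranges over a known weakly compact class with bounded means, whose Bayes tests have finite cut-off points, have no ties, and are not all the same. We give a variational formula for the minimax exponent $\kappa_m$ and a monotone test that attains it for known $m$. Keeping only every $(m+1)$th observation gives the exponent $\kappa_0/(m+1)$. We prove that this is optimal if and only if the log-likelihood ratio of some least favorable pair of marginal distributions is distributed as a sum of $m+1$ iid variables. In every other case stationarity gives a strict improvement. The gain $(m+1)\kappa_m-\kappa_0$ never exceeds $\min\{\kappa_0,\ \log(1+2e\kappa_0),\ 1+\log(m+1)\}$, and examples show that both logarithms have the right order.

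AMS Subject Classification: 62C12, 62C20, 60G10

Keywords and phrases: Chernoff information, divisible distribution, empirical Bayes, lower bound, m-dependence, two-action problem.

## 1. Introduction

Given $\Theta=\theta$, let $X$ have probability function

$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\quad x=0,1,\ldots;\quad 0<\theta<\bar\theta\le\infty, \tag{1.1}$$

with every $a(x)>0$. Let $\Theta$ have prior $G$, and write $f_G$ for the marginal law of $X$. Accepting $H_0:\theta>\theta_0$ costs $(\theta_0-\theta)^+$, and rejecting it costs $(\theta-\theta_0)^+$. A test is identified with its probability of accepting $H_0$. The posterior mean

$$\tau_G(x)=\frac{a(x)f_G(x+1)}{a(x+1)f_G(x)} \tag{1.2}$$

is nondecreasing, so a Bayes test is $d_G(x)=I\{x\ge a_G\}$, where $a_G=\inf\{x:\tau_G(x)>\theta_0\}$.

A stationary sequence is *$m$-dependent* if its terms of index at most $0$ are independent of those of index at least $m+1$. Stationarity is meant in the strict sense, and we put $M=m+1$ throughout. Let $\mathcal P_m(G)$ consist of the stationary $m$-dependent sequences $\{(X_i,\Theta_i)\}$ whose terms are distributed as $(X,\Theta)$. An empirical Bayes test $d_n(x)=d_n(x;X_1,\ldots,X_n)$ has regret

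$$E\big[(\theta_0-\Theta_{n+1})\{d_n(X_{n+1})-d_G(X_{n+1})\}\big]. \tag{1.3}$$

Liang (1995) works with

$$E\big[|\theta_0-\tau_G(X_{n+1})|\,|d_n(X_{n+1})-d_G(X_{n+1})|\big], \tag{1.4}$$

which can differ from (1.3) under dependence. Except for Theorem 3.5, our results hold for both versions.

For independent data, this problem of Robbins (1956) was studied by Johns and Van Ryzin (1971), and Liang (1988) obtained exponential rates. With finitely many hypotheses and independent data, the best exponents are given by Chernoff information; see Chernoff (1952) and, for general losses, Park and Lee (2026).

Liang (1995) extended the exponential rate to $m$-dependent data by splitting the sample into iid subsequences. This device is due to Hoeffding (1963) and was developed by Janson (2004). It divides the exponent by $m+1$, and it uses stationarity only through equality of the marginals. Yet stationarity is known to restrict an $m$-dependent sequence further: Gandolfi, Keane and de Valk (1989) found the largest lag-one correlation of a stationary binary 1-dependent sequence with a given mean.

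In this paper we determine exactly when the factor $m+1$ is unavoidable for stationary data, and the order of the largest possible improvement. We know of no earlier answer to either question. The mixing cases of Liang (1995) are not treated.

We close this section with notation. For laws $\mu,\nu$ and $0<s<1$, put

$$Z_s(\mu,\nu)=\int(d\mu)^{1-s}(d\nu)^s,\qquad C(\mu,\nu)=\sup_{0<s<1}\{-\log Z_s(\mu,\nu)\},$$

and let $D$ denote Kullback–Leibler divergence. The following facts are standard.

(C1) $Z_s$ is jointly concave, is multiplicative over products, and does not decrease when a Markov kernel is applied to both laws. Also $Z_s\le1$, with equality only if $\mu=\nu$.

(C2) On a countable set, $Z_s$ is continuous under pointwise convergence of probability functions, so $C$ is lower semicontinuous.

(C3) $\max\{D(r\|\mu),D(r\|\nu)\}\ge C(\mu,\nu)$ for every law $r$.

(C4) (Chernoff (1952)) $-N^{-1}\log\int\min(d\mu^{N},d\nu^{N})\to C(\mu,\nu)$.

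A pair $(p,q)$ of equivalent laws is *$M$-divisible* if, under $p$, $\log(dq/dp)$ is distributed as a sum of $M$ iid real variables. It is *infinitely divisible* if this holds for every $M$; compare Le Cam (1986, Chapter 9).

## 2. Construction of Empirical Bayes Test

Let $\mathcal G$ be a class of priors on $(0,\bar\theta)$ such that

(a) $\mathcal G$ is weakly compact and $\sup_{G\in\mathcal G}\int\theta\,dG<\infty$;

(b) for each $G\in\mathcal G$, $a_G<\infty$ and $\tau_G(x)\ne\theta_0$ for all $x$; and

(c) $a_G\neq a_{G'}$ for some $G,G'\in\mathcal G$.

A pair as in (c) is called *conflicting*. By (1.2), such a pair has $f_G\ne f_{G'}$. Since $f_G(x)$ is continuous in $G$, (1.2) and (b) show that $a_G$ is locally constant on $\mathcal G$.

Let $\mathcal S_m(p)$ be the set of laws of stationary $m$-dependent sequences with marginal $p$. For such a law $P$, let $P_k$ be the law of $k$ consecutive terms. Put

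$$\mathcal K=\{(G,P):G\in\mathcal G,\ P\in\mathcal S_m(f_G)\}.$$

The family $\{f_G\}$ is tight, and stationarity and $m$-dependence pass to weak limits. Hence $\mathcal K$ is compact. So is the set $\mathcal D$ of pairs of members of $\mathcal K$ whose priors conflict.

For $j\ge1$, let $k_j=2^jM-m$, and let $P^{[j]}$ be the law of $(X_1\wedge j,\ldots,X_{k_j}\wedge j)$. For large $n$, take the largest $j$ with $(j+1)^{k_j}\le\sqrt n$. Starting at $X_1$, cut the past data into $N=\lfloor n/(k_j+m)\rfloor$ blocks of length $k_j$, each followed by $m$ unused observations. Let $\hat r$ be the empirical law of the blocks after truncation at $j$. Choose $(\hat G,\hat P)\in\mathcal K$ to minimize $D(\hat r\|\hat P^{[j]})$, and define the monotone test

$$\hat d_n(x)=I\{x\ge a_{\hat G}\}. \tag{2.1}$$

This applies the minimum divergence method of Hoeffding (1965) to blocks. Unlike the test of Liang (1995), it uses $\mathcal G$ and $m$. The lower bounds on regret below apply to all tests.

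## 3. Asymptotic Optimality

Let $R_{n,m}$ be the infimum over tests of the supremum of the regret over $\bigcup_{G\in\mathcal G}\mathcal P_m(G)$. Define

$$\bar C(P,Q)=\sup_{k\ge1}\frac{C(P_k,Q_k)}{k+m},\qquad \kappa_m=\min_{((G,P),(G',Q))\in\mathcal D}\bar C(P,Q). \tag{3.1}$$

The minimum exists by (C2). In particular, $\kappa_0\in(0,\infty)$ is the minimum of $C(f_G,f_{G'})$ over conflicting pairs. A pair $(f_G,f_{G'})$ attaining it is called *least favorable*.

**Theorem 3.1** Assume (a)–(c). Then,

(1) $-n^{-1}\log R_{n,m}\to\kappa_m$, and the tests $\hat d_n$ attain this exponent.

(2) For each $c>\kappa_m$ there are two fixed processes in $\bigcup_{G\in\mathcal G}\mathcal P_m(G)$ such that, for all large $n$, every test has regret at least $e^{-cn}$ under one of them.

**Remark:** Suppose stationarity is weakened to equality of the marginals. Then the minimax exponent is exactly $\kappa_0/M$, because the statistician can keep every $M$th observation, while the data may be iid pairs each repeated $M$ times, with a new pair starting at time $n+1$. Thus

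$$\Delta_m=(m+1)\kappa_m-\kappa_0$$

measures the value of stationarity. Our main results concern $\Delta_m$.

**Theorem 3.2** Assume (a)–(c). Then,

(1) $\Delta_m\ge0$, with equality if and only if some least favorable pair is $(m+1)$-divisible.

(2) As $m\to\infty$, $\Delta_m$ converges to $\sup_m\Delta_m$. This limit is zero if and only if some least favorable pair is infinitely divisible.

**Theorem 3.3** Assume (a)–(c). Then, for $m\ge1$,

$$\Delta_m\le\min\Big\{\frac{m}{m+2}\,\kappa_0,\ \ \log(1+2e\kappa_0),\ \ 1+\log(m+1)\Big\}.$$

**Theorem 3.4** For each $m\ge127$ there are a family (1.1), a control $\theta_0$, and a class of two priors satisfying (a)–(c), for which

$$\kappa_0\le(m+1)^5\quad\text{and}\quad\Delta_m\ge\tfrac1{12}\log(m+1)-3.$$

In these examples $\kappa_0\ge\Delta_m\to\infty$. Hence neither logarithm in Theorem 3.3 can be replaced by a function of smaller order at infinity. We do not determine the best coefficients of the logarithms.

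The class $\mathcal P_m(G)$ does not require the $X_i$ to be conditionally independent given the parameters. If this is required, then for large $m$ the exponent is governed by the priors rather than the marginals.

**Theorem 3.5** Assume (a)–(c), and that $G\mapsto f_G$ is one-to-one on the set of all priors. Use the regret (1.4). Restrict $\mathcal P_m(G)$ to sequences in which, given all the $\Theta_i$, the $X_i$ are independent with laws $f(\cdot|\Theta_i)$. Let $\kappa^\Theta\le\infty$ be the infimum of $C(G,G')$ over conflicting pairs. Then the minimax exponent $\kappa_m^*$ exists, and

$$\kappa^\Theta\le\liminf_{m\to\infty}(m+1)\kappa^*_m\le\limsup_{m\to\infty}(m+1)\kappa^*_m\le2\kappa^\Theta.$$

If an infinitely divisible conflicting pair $(G,G')$ attains $\kappa^\Theta$, then $(m+1)\kappa_m^*\to\kappa^\Theta$.

Both alternatives of Theorem 3.2 occur in the examples of Liang (1995). To see this, let $\ell=\log(f_{G'}/f_G)$ have infinite range. If the law of $\ell(X)$ is $\nu^{*M}$ with $M\ge2$, then $\nu$ is purely atomic and the range of $\ell$ is the $M$-fold sumset of its atoms. The range therefore contains two different translates of an infinite set, and so

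$$\text{some }\delta\ne0\text{ equals }\ell(y)-\ell(x)\text{ for infinitely many }(x,y). \tag{3.2}$$

**Example 1** *(Poisson observations, gamma priors)* Let the priors have a common shape $\alpha$, with rates $b$ in a compact subset of $(0,\infty)$ for which (b) and (c) hold. Then $\ell$ is affine, and $f_G$ is negative binomial, hence infinitely divisible. So for every $m$,

$$\kappa_m=\frac{\alpha}{m+1}\ \min_{b,b'}\ \max_{0<s<1}\ \log\frac{(1+b)^{1-s}(1+b')^s-1}{b^{1-s}(b')^s},$$

the minimum being over conflicting pairs. Poisson mixtures are identifiable and gamma laws are infinitely divisible, so the last assertion of Theorem 3.5 also applies.

Now take two conflicting gamma priors satisfying (b), with $\alpha\ne\alpha'$ and $b\ne b'$. The increment

$$\ell(x+1)-\ell(x)=\log\frac{x+\alpha'}{x+\alpha}+\log\frac{1+b}{1+b'}$$

is strictly monotone and has a nonzero limit. Thus $\ell(x+h)-\ell(x)=\pm\delta$ bounds $h$, and for each $h\ge1$ and each sign there is at most one solution $x$. So (3.2) fails, and $\kappa_m>\kappa_0/(m+1)$ for every $m\ge1$.

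**Example 2** *(Negative binomial observations, beta priors)* Let $f(x|\theta)=\binom{r+x-1}{x}\theta^x(1-\theta)^r$. Take two conflicting priors Beta$(\alpha,b)$ and Beta$(\alpha',b)$ satisfying (b). The increment

$$\ell(x+1)-\ell(x)=\log\frac{x+\alpha'}{x+\alpha'+r+b}-\log\frac{x+\alpha}{x+\alpha+r+b}$$

has constant sign and is $O(x^{-2})$. So $\ell$ is strictly monotone and bounded, and (3.2) fails. Again $\kappa_m>\kappa_0/(m+1)$ for every $m\ge1$.

## 4. Proof

A stretch of length $N(k+m)-m$ contains $N$ independent blocks of length $k$. By (C1), its Chernoff information is at least $NC(P_k,Q_k)$. Hence the supremum in (3.1) is also a limit:

$$\bar C(P,Q)=\lim_{k\to\infty}C(P_k,Q_k)/k. \tag{4.1}$$

We shall also use the following consequence of the finite intersection property.

(M) If lower semicontinuous functions $F_j$ increase to $F$ on a compact space, then $\min F_j\uparrow\min F$.

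**Proof of Theorem 3.1**

*Upper bound.* Put $F_j(P,Q)=C(P^{[j]},Q^{[j]})/(k_j+m)$. Since $k_{j+1}=2k_j+m$, the block argument shows that $F_j$ is nondecreasing in $j$. For $i\le j$, it also shows that $(k_i+m)F_j$ is at least the Chernoff information of a block of length $k_i$ truncated at $j$. Letting $j\to\infty$ and then $i\to\infty$, we get $F_j\uparrow\bar C$ from (C2) and (4.1). By (M), $\min_{\mathcal D}F_j\uparrow\kappa_m$. Also $\kappa_m\le\kappa_0<\infty$, since iid laws are allowed.

Let $(G,P)$ be the true member of $\mathcal K$. If $a_{\hat G}\ne a_G$, the choice of $\hat P$ and (C3) give

$$D(\hat r\|P^{[j]})\ge C(P^{[j]},\hat P^{[j]})\ge(k_j+m)\min_{\mathcal D}F_j.$$

The blocks are iid. There are at most $(N+1)^{\sqrt n}$ possible values $r$ of $\hat r$, and each has probability at most $\exp\{-ND(r\|P^{[j]})\}$. Since $j\to\infty$ and $k_j=O(\log n)$,

$$P\{a_{\hat G}\ne a_G\}\le\exp\{-n\kappa_m+o(n)\}$$

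uniformly on $\mathcal K$. The blocks are independent of $(X_{n+1},\Theta_{n+1})$. So (1.3) and (1.4) are both at most $\theta_0+\int\theta\,dG$ times this probability.

*Lower bound.* Let $((G,P),(G',Q))$ attain $\kappa_m$, and write $p=f_G$, $q=f_{G'}$. Choose $x_0$ with $d_G(x_0)\ne d_{G'}(x_0)$. Put

$$\eta=\min\{p(x_0),q(x_0)\}>0,\qquad\gamma=\min\{|\tau_G(x_0)-\theta_0|,\ |\tau_{G'}(x_0)-\theta_0|\}>0.$$

Fix $0<\varepsilon<1$. In a sequence with law $P$, replace each term, independently with probability $\varepsilon$, by a fresh draw from $p$. This gives $P^\varepsilon\in\mathcal S_m(p)$. Given the resulting sequence, draw the $\Theta_i$ independently from the posterior laws given $X_i$. We obtain a member of $\mathcal P_m(G)$ for which (1.3) equals (1.4). Do the same with $Q$, $q$ and $G'$. For any test, the two regrets are nonnegative and their sum is at least $\gamma O_n$, where

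$$O_n=\sum_w\min\{P^\varepsilon_{n+1}(w,x_0),\ Q^\varepsilon_{n+1}(w,x_0)\}.$$

Fix $k$, and place $N=\lfloor n/(k+m)\rfloor$ blocks of length $k$ in $[1,n]$, with gaps of length $m$. Consider the event that no term in a block is replaced, and that every other term in $[1,n+1]$ is replaced by the value $x_0$. It shows that

$$O_n\ge(1-\varepsilon)^n(\varepsilon\eta)^{n+1-Nk}\sum\min(P_k^N,Q_k^N).$$

By (C4),

$$\limsup_{n\to\infty}\frac{-\log O_n}{n}\le-\log(1-\varepsilon)+\frac{m\log(1/(\varepsilon\eta))}{k+m}+\kappa_m.$$

Let $k\to\infty$, and choose $\varepsilon$ so that $\kappa_m-\log(1-\varepsilon)<c$. This proves (2), and with the upper bound it proves (1). □

For Theorem 3.2 we need three lemmas.

**Lemma 4.1** If $(p,q)$ is an $M$-divisible pair of laws on the line, there are $P\in\mathcal S_m(p)$ and $Q\in\mathcal S_m(q)$ with $\bar C(P,Q)\le C(p,q)/M$.

Proof: Let $\ell=\log(dq/dp)$ have law $\nu^{*M}$ under $p$. Since $E_pe^\ell=1$, the measure $\nu'(dy)=e^y\nu(dy)$ is a probability law. The law of $\ell$ under $q$ is $(\nu')^{*M}$, and $Z_s(\nu,\nu')^M=Z_s(p,q)$.

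The conditional law of an observation given $\ell$ is the same under $p$ and $q$. Take $Y_i$ iid. Given these, draw the $X_i$ independently from that conditional law at the values $\ell=Y_i+\cdots+Y_{i+m}$. The choices $Y_i\sim\nu$ and $Y_i\sim\nu'$ give $P$ and $Q$. A block of $k$ terms is obtained by a common kernel from $k+m$ of the $Y_i$, so $C(P_k,Q_k)\le(k+m)C(p,q)/M$. □

**Lemma 4.2** *(Schmidt (1977, Lemma 11.7); see Bradley (2007, Theorem 19.9))* Let $\{W_j\}$ be a stationary ergodic real sequence whose partial sums form a tight family. Then there is a Borel function $u$ such that the variables $U_j=u((W_{j+i})_{i\in\mathbb Z})$ satisfy $W_j=U_j-U_{j+1}$ a.s.

The next lemma says that, in every case of equality, the log-likelihood ratios form a moving sum as in Lemma 4.1. Its last step adapts an argument of Janson (2015), in which a coboundary term is recovered both from the past and from the future.

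**Lemma 4.3** Let $p\ne q$ be positive probability functions on the nonnegative integers, and let $\ell=\log(q/p)$. Suppose $P\in\mathcal S_m(p)$ and $Q\in\mathcal S_m(q)$ satisfy $\bar C(P,Q)\le C(p,q)/M$. Then under $P$ there are iid variables $Y_i$ such that

$$\ell(X_i)=Y_i+\cdots+Y_{i+m}\quad\text{a.s.} \tag{4.2}$$

Proof: The function $s\mapsto Z_s(p,q)$ is continuous on $[0,1]$, equals 1 at the ends, and is smaller inside. Fix an interior minimizer $s$.

Consider an interval $J=[t,t+kM]$. Its grid values $g=(X_t,X_{t+M},\ldots,X_{t+kM})$ are iid under both laws. The hypothesis gives $C(P_J,Q_J)\le(k+1)C(p,q)$, so

$$Z_s(p,q)^{k+1}\le Z_s(P_J,Q_J)=\sum_g\Big\{\prod_{j=0}^kp(g_j)^{1-s}q(g_j)^s\Big\}\,Z_s\big(P_J(\cdot|g),Q_J(\cdot|g)\big).$$

The weights in braces are positive and sum to the left side. By (C1), $P_J(\cdot|g)=Q_J(\cdot|g)$ for every $g$. Writing $\ell_i=\ell(X_i)$, we conclude that

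$$\frac{dQ_J}{dP_J}=e^{\Lambda(J)},\qquad\Lambda(J)=\sum_{j=0}^k\ell_{t+jM}.$$

If $I\subset J$ are two intervals of this form, then $E_P[e^{\Lambda(J)}|X_i,\ i\in I]=e^{\Lambda(I)}$. Hence $E_Pe^{\Lambda(J)-\Lambda(I)}=1$.

Put $T_k=\sum_{j=0}^{k-1}(\ell_{jM}-\ell_{jM+1})$. Apply the last identity to $[1,(k-1)M+1]\subset[0,kM]$ and to $[0,(k-1)M]\subset[1-M,(k-1)M+1]$. This gives

$$E_P\exp(T_k+\ell_{kM})=1,\qquad E_P\exp(\ell_{1-M}-T_k)=1.$$

By Markov's inequality, $\{T_k\}$ is tight. All positive powers of the shift are ergodic under $P$, by $m$-dependence. So Lemma 4.2 applies to $W_j=\ell_{jM}-\ell_{jM+1}$. Regard $Y_0=U_0$ as a function of the $X$-sequence, and let $Y_i$ be its shift by $i$ places. Stationarity gives, for every $i$,

$$\ell_i-\ell_{i+1}=Y_i-Y_{i+M}\quad\text{a.s.} \tag{4.3}$$

Thus $\ell_i-(Y_i+\cdots+Y_{i+m})$ is shift invariant, and so constant. Adding a constant to the $Y_i$ yields (4.2).

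It remains to prove independence; measurability is understood up to null sets. By (4.3), $T_k=Y_0-Y_{kM}$. For real $t$, the ergodic theorem gives

$$\frac1N\sum_{k=1}^Ne^{\mathrm itT_k}\to e^{\mathrm itY_0}\,Ee^{-\mathrm itY_0}\quad\text{a.s.}$$

The last factor is nonzero for all small $t$. Hence $Y_0$ is a function of $\{X_j:j\ge0\}$. Likewise,

$$Y_M-Y_{M-kM}=\sum_{j=0}^{k-1}(\ell_{1-jM}-\ell_{-jM}),$$

so the same argument shows that $Y_M$ is a function of $\{X_j:j\le1\}$.

After shifting, $\{Y_j:j\le i\}$ is determined by $\{X_j:j\le i-m\}$, and $Y_{i+1}$ is determined by $\{X_j:j\ge i+1\}$. These two families are independent, so the $Y_i$ are iid. □

**Proof of Theorem 3.2**

(1) Taking $k=1$ in (3.1) gives $M\bar C(P,Q)\ge C(f_G,f_{G'})\ge\kappa_0$ on $\mathcal D$. So $\Delta_m\ge0$. If $\Delta_m=0$, both inequalities are equalities at a minimizer. Its marginals are then least favorable, and they are $M$-divisible by Lemma 4.3. The converse is Lemma 4.1.

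(2) Fix $d\ge1$ and let $h=\lceil M/d\rceil$. If $\{X_i\}$ is stationary and $m$-dependent, then $\{X_{ih}\}$ is stationary and $(d-1)$-dependent. By (C1) and (4.1), $\kappa_m\ge\kappa_{d-1}/h$. Hence $\liminf_m\Delta_m\ge\Delta_{d-1}$ for every $d$, which proves convergence to the supremum.

Suppose the supremum is zero. By the proof of (1), the conflicting pairs of priors with least favorable, $M$-divisible marginals form the projection of $\{\bar C\le\kappa_0/M\}\subset\mathcal D$. This is a nonempty compact set. These sets decrease along $M=1!,2!,3!,\ldots$, so they have a common member, whose pair of marginals is infinitely divisible. The converse follows from (1). □

The process in the next lemma is a discrete form of the dead leaves model of Matheron (1968). The frequency $2/(m+2)$ is familiar from Schleimer, Wilkerson and Aiken (2003).

**Lemma 4.4** Let $m\ge1$, and let $p,q$ be laws on the line with $0<C=C(p,q)<\infty$. There are $P\in\mathcal S_m(p)$ and $Q\in\mathcal S_m(q)$ such that $u=M\bar C(P,Q)$ satisfies

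$$u\le\frac{2M}{m+2}\,C,\qquad u\le C+\log(1+2eC),\qquad u\le C+1+\log M.$$

Proof: Let $H_i$ be iid uniform on $(0,1)$, and let $J(i)$ be the location of the maximum of $H$ on $[i,i+m]$. Independently, let $\xi_i$ be iid with law $p$ or $q$. Set $X_i=\xi_{J(i)}$. This defines $P$ and $Q$. Let $N_k$ be the number of distinct values among $J(1),\ldots,J(k)$. Conditioning on $H$ and using (C1), we get, for every $s$,

$$Z_s(P_k,Q_k)\ge E\,Z_s(p,q)^{N_k}\ge Ee^{-CN_k}. \tag{4.4}$$

Now $J(i+1)\ne J(i)$ exactly when the maximum on $[i,i+m+1]$ is at an end point. So $EN_k\le1+2(k-1)/(m+2)$, and Jensen's inequality gives the first bound.

Call $i$ *high* if $H_i>1-1/M$. Put $t_0=0$, and let $t_1<t_2<\cdots$ be the positive high indices. The gaps are iid with probabilities $\pi_g=M^{-1}(1-1/M)^{g-1}$, and $\pi_g\ge1/(eM)$ for $g\le M$. Define $\lambda>0$ by

$$\sum_{g=1}^Me^{-C}\pi_ge^{\lambda g}=1. \tag{4.5}$$

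Let $L$ be the first $r$ with $t_r\ge k+m$, and let $F$ be the event that the first $L$ gaps are at most $M$. On $F$, each window $[i,i+m]$ with $1\le i\le k$ contains a high index. Hence $N_k\le L$ on $F$, and also $t_L\le k+2M$. Let $\tilde E$ denote expectation when the gaps are iid with the probabilities summed in (4.5). Then

$$Ee^{-CN_k}\ge E[e^{-CL};F]=\tilde Ee^{-\lambda t_L}\ge e^{-\lambda(k+2M)}.$$

By (4.1) and (4.4), $u\le M\lambda$. So (4.5) yields

$$\frac1M\sum_{g=1}^Me^{ug/M}\le e^{C+1}.$$

The term $g=M$ gives the third bound. The left side is also at least $\int_0^1e^{ut}dt=(e^u-1)/u$. Since $u\le2C$, we get $e^u\le1+2Ce^{C+1}\le e^C(1+2eC)$, which is the second bound. □

**Proof of Theorem 3.3**

Apply Lemma 4.4 to a least favorable pair. □

Theorem 3.4 rests on the next lemma. For its marginals, a sample that is plausible under both laws must, over long stretches, change value at only a few positions modulo $M$. A stationary $m$-dependent law can give such samples only limited weight.

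**Lemma 4.5** Let $B\ge1$ be an integer, $A=B+1$, $M\ge16A^3$ and $K=M^4$. Let $P,Q$ be stationary $m$-dependent laws on the alphabet $\{0,\ldots,B\}$, with marginals satisfying $p(x)\le e^{-Kx}$ and $q(x)\le e^{-K(B-x)}$. Then

$$M\bar C(P,Q)\ge\frac{KB}2-\frac34\log A-\log4.$$

Proof: Let $N$ be even, $k=NM$ and $n=kM$. Divide $[1,n]$ into $N$ *segments* of length $M^2$. For a word $w$ of length $n$, call $i\ge2$ a *jump* if $w_i\ne w_{i-1}$. A segment is *regular* if its jumps lie in at most $B$ residue classes modulo $M$. A word is *good* if at most $N/4$ segments are irregular, and *bad* otherwise. We bound $Z_{1/2}(P_n,Q_n)=\sum_w\sqrt{P_n(w)Q_n(w)}$ in two parts.

*Bad words.* Let $U_i$ be the maximum of $\sum_{j\in S}w_j$ over sets $S\subset[1,i]$ whose points are at least $M$ apart, with $U_i=0$ for $i\le0$. Define $V_i$ in the same way from $B-w_j$, and put $W_i=U_i+V_i$. The coordinates in such a set $S$ are independent, so

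$$P_n(w)Q_n(w)\le e^{-KW_n}. \tag{4.6}$$

The integer sequences $U$ and $V$ are nondecreasing, and for $1\le i\le n$,

$$U_i-U_{i-M}\ge w_i,\qquad V_i-V_{i-M}\ge B-w_i. \tag{4.7}$$

Thus $\sigma_i=W_i-W_{i-M}-B$ is a nonnegative integer. Telescoping gives

$$\sum_{i=1}^n\sigma_i\le MW_n-nB. \tag{4.8}$$

Write $\delta W_i=W_i-W_{i-1}$, and similarly for $U$. If $\sigma_{i-1}=\sigma_i=0$, then (4.7) holds with equality at both sites. Hence

$$\delta W_i=\delta W_{i-M},\qquad w_i-w_{i-1}=\delta U_i-\delta U_{i-M}.$$

As $0\le\delta U\le\delta W$, a jump at such an $i$ forces $\delta W_i\ge1$.

Suppose $\sigma$ vanishes on a segment and at the preceding site, if there is one. On that segment, $\delta W$ has period $M$ and sums to $B$ over a period. It is therefore positive on at most $B$ residue classes, and the segment is regular. So each site with $\sigma_i\ge1$ accounts for at most two irregular segments.

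A bad word thus has $\sum\sigma_i\ge N/8$, and (4.8) gives $W_n\ge kB+n/(8M^3)$. By (4.6),

$$\sum_{w\text{ bad}}\sqrt{P_n(w)Q_n(w)}\le A^ne^{-nM/16}e^{-KBk/2}\le e^{-KBk/2}. \tag{4.9}$$

*Good words.* Give each word $v=(v_0,\ldots,v_M)$ the weight

$$\omega(v)=e^{KB}\sqrt{P_{M+1}(v)Q_{M+1}(v)}.$$

Its two end letters are independent under both laws, and $p(x)q(x)\le e^{-KB}$. By the Cauchy–Schwarz inequality, the words with given end letters have total weight at most 1. So all words together weigh at most $A^2$, and the constant words weigh at most $A$.

Call a position $h\in\{1,\ldots,M\}$ *heavy* if the words whose first jump is at $h$ have total weight greater than 1. There are at most $A^2$ heavy positions.

For a phase $t\in\{1,\ldots,M\}$, consider the $k/2$ *cells*

$$[t+2jM,\ t+(2j+1)M],\qquad 0\le j<k/2.$$

Under either law their contents are iid. By stationarity, the law of a cell, and hence the set of heavy positions, does not depend on $t$. Call a cell *exceptional* if it is not contained in a regular segment, or if the word in it has its first jump at a heavy position.

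Every good word has a phase with at most $k/4$ exceptional cells. Indeed:

- For each phase, at most $N\le k/16$ cells cross a segment boundary.
- For each phase, at most $(N/4)(M/2)=k/8$ cells lie in irregular segments.
- Regular segments contain at most $Bk$ jumps, and each occupies a heavy position for at most $A^2$ phases. So for some phase at most $A^2Bk/M\le k/16$ of them do.

Specify the phase, the set of exceptional cells, and $B$ residue classes for each segment, chosen to contain the jumps when the segment is regular. The number of specifications is at most

$$M\,2^{k/2}M^{BN}\le M\,2^{3k/2},$$

because $B\le M^{1/3}$ and $M\ge128$ imply $B\log_2M\le M$.

Given a specification, each nonexceptional cell is constant or has its first jump at one of at most $B$ specified positions that are not heavy. Its permitted contents therefore weigh at most $A+B\le2A$. Apply the Cauchy–Schwarz inequality to the coordinates outside the cells, and then use independence of the cells. A specification with $z\le k/4$ exceptional cells contributes at most

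$$e^{-KBk/2}A^{2z}(2A)^{k/2-z}\le e^{-KBk/2}\,2^{k/2}A^{3k/4}.$$

Summing over specifications and adding (4.9), we obtain

$$Z_{1/2}(P_n,Q_n)\le(M+1)\big(4A^{3/4}e^{-KB/2}\big)^k.$$

Let $N\to\infty$ and use (4.1). □

**Proof of Theorem 3.4**

Put $A=\lfloor(M/16)^{1/3}\rfloor\ge2$, $B=A-1$ and $K=M^4$. For small $\eta>0$, take $\bar\theta=\infty$, $a(x)=1$ for $x\le B$, and $a(x)=\eta/x!$ for $x>B$. Let $G'$ be the point mass at $e^K$. Let $G$ put mass $1-\eta$ at $e^{-K}$ and mass $\eta$ at $e^K$.

As $\eta\to0$, $f_G$ and $f_{G'}$ converge in total variation to the laws $\gamma e^{-Kx}$ and $\gamma e^{-K(B-x)}$ on $\{0,\ldots,B\}$, where $1/2<\gamma<1$. Fix $\eta$ so small that:

- the two laws of $X\wedge B$ satisfy the hypotheses of Lemma 4.5;
- $f_G(x)\ge e^{-Kx}/2$ and $f_{G'}(x)\ge e^{-K(B-x)}/2$ for $x\le B$; and
- $\tau_G(0)<1$.

We have $\tau_{G'}\equiv e^K$ and $\tau_G(x)\to e^K$. Choose $\theta_0\in[1,2]$ different from every $\tau_G(x)$. Then $\{G,G'\}$ satisfies (a)–(c).

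For every $s$, the arithmetic–geometric mean inequality gives

$$Z_s(f_G,f_{G'})\ge\frac12\sum_{x=0}^Be^{-K[(1-s)x+s(B-x)]}\ge\frac A2e^{-KB/2}.$$

So $\kappa_0\le KB/2-\log A+\log2\le M^5$. Truncation at $B$ cannot increase $\bar C$, so the lower bound of Lemma 4.5 holds for $M\kappa_m$. Since $A\ge(M/128)^{1/3}$,

$$\Delta_m\ge\tfrac14\log A-\log8\ge\tfrac1{12}\log M-3.\qquad\square$$

**Proof of Theorem 3.5**

The stationary laws of $\{\Theta_i\}$ with marginal in $\mathcal G$ form a weakly compact set, and so do the $m$-dependent ones. The law of $\{X_i\}$ depends continuously on that of $\{\Theta_i\}$. Thus the restricted model defines a compact subset of $\mathcal K$. The model is also preserved when pairs $(X_i,\Theta_i)$ are replaced at random by fresh independent pairs. For the regret (1.4), the posterior draws in the proof of Theorem 3.1 are not needed. That proof therefore shows that $\kappa_m^*$ exists and equals the minimum in (3.1) over the restricted model.

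Apply Lemma 4.4 to a conflicting pair of priors with finite Chernoff information, and generate the $X_i$ from the resulting parameter sequences. By (C1), $M\kappa_m^*\le2\kappa^\Theta$. In the infinitely divisible case, Lemma 4.1 similarly gives $M\kappa_m^*\le\kappa^\Theta$.

For the lower bound, let $\mu_k$ be the minimum of $C(P_k,Q_k)$ over laws generated by arbitrary stationary parameter sequences with conflicting marginals in $\mathcal G$. Then $\kappa_m^*\ge\mu_k/(k+m)$, so $\liminf_mM\kappa_m^*\ge\sup_k\mu_k$.

Regard $P,Q$ as laws of $(X_1,X_2,\ldots)$. Martingale convergence of the densities with respect to $(P+Q)/2$ gives $C(P_k,Q_k)\uparrow C(P,Q)$. By (M), it now suffices to show that $C(P,Q)\ge C(G,G')$.

By the ergodic theorem, the empirical law of $\Theta_1,\ldots,\Theta_n$ converges weakly a.s. to a random prior $\Gamma$. The mean of $\Gamma$ is the marginal law of $\Theta_1$. By conditional independence and the strong law, the empirical law of $X_1,\ldots,X_n$ converges a.s. to $f_\Gamma$.

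The map $G\mapsto f_G$ is a continuous injection between Polish spaces, so its inverse is Borel. Hence $\Gamma$ is a measurable function of the $X$-sequence, and it is the same function under both laws. Drawing a point from $\Gamma$ defines a Markov kernel that carries $P$ to $G$ and $Q$ to $G'$. The required inequality follows from (C1). □

## References

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vols. 1–3. Kendrick Press, Heber City.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Gandolfi, A., Keane, M. and de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields* **80**, 475–480.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

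Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

Janson, S. (2015). On degenerate sums of m-dependent variables. *J. Appl. Probab.* **52**, 1146–1155.

Johns, M. V., Jr. and Van Ryzin, J. (1971). Convergence rates for empirical Bayes two-action problems. I. Discrete case. *Ann. Math. Statist.* **42**, 1521–1539.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

Liang, T. (1988). On the convergence rates of empirical Bayes rules for two-action problems: Discrete case. *Ann. Statist.* **16**, 1635–1642.

Liang, T. (1995). Empirical Bayes test for dependent data: Discrete case. Technical Report 95-25C, Department of Statistics, Purdue University.

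Matheron, G. (1968). Schéma booléen séquentiel de partition aléatoire. Technical note, École des Mines de Paris.

Park, H.-Y. and Lee, S.-H. (2026). Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

Schleimer, S., Wilkerson, D. S. and Aiken, A. (2003). Winnowing: Local algorithms for document fingerprinting. *Proc. ACM SIGMOD*, 76–85.

Schmidt, K. (1977). *Cocycles on Ergodic Transformation Groups*. Macmillan, Delhi.
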